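# Near-Optimal Sample Complexity of Separated Latent MDPs Below the Horizon Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent MDP is $\delta$-separated if the next-state distributions of its $L$ hidden MDPs are everywhere $\delta$ apart in total variation. Such models are known to be learnable from polynomially many episodes once the horizon $H$ exceeds $\delta^{-2}$ times a logarithmic factor. We ask how much separation helps at shorter horizons, and find that in the worst case it does not help at all. For small $\delta$ and $L\ge\mathrm{poly}(1/\delta)$, learning with $A$ actions requires $\Omega(A^{H-2})$ episodes for every $H$ up to nearly $\frac12\delta^{-2}\log L$. Conversely, an exponent of nearly $\frac23\delta^{-2}\log L$ suffices at every horizon. This determines the worst-case exponent of $A$ up to a factor $4/3+o(1)$, whereas earlier bounds were more than a factor $1/\delta$ apart. We also prove a $2^{\Omega(H)}$ lower bound for instances of size $\mathrm{poly}(H)$ with $\delta=H^{-1/2-\gamma}$, for every $\gamma>0$. The power $1/2$ is optimal.

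## 1 Introduction

In a latent Markov decision process (LMDP), each episode takes place in one of $L$ unknown MDPs, called *contexts*, and the learner is not told which. Without further assumptions, a learner may have to try essentially all $A^H$ action sequences (Kwon et al., 2021). A standard remedy is to assume *$\delta$-separation*: any two contexts have transition distributions at total variation distance at least $\delta$ at every state-action pair.

Chen, Daskalakis, Golowich and Rakhlin (2024), hereafter CDGR, showed that the value of this assumption depends on the horizon. With $S$ states and accuracy $\varepsilon$, polynomially many episodes suffice when
$$H\gtrsim \delta^{-2}\log\big(LS/(\varepsilon\delta)\big).\tag{1}$$
They do not suffice when $H$ is much smaller than $\delta^{-2}\log(L/\varepsilon)$.

These results locate the threshold but leave the cost of learning below it undetermined. The lower bound $A^{H-2}$ of CDGR requires $H\log H\lesssim\log L/(\delta\log(1/\delta))$, and none of their lower bounds has an exponent of order larger than $\delta^{-1}\log L$. Their upper bound for arbitrary horizons has exponent $O(\delta^{-2}\log L)$.

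There is a reason to expect help from separation between these two scales. One episode says little about its own context, but a learner can pool many episodes, and any systematic difference between groups of contexts eventually becomes visible. This suggests the following question.

> *Does separation help before a single episode is long enough to reveal its context?*

**Our contributions.** In the worst case, the answer is no. Groups of $\delta$-separated Markov chains can have *exactly* the same path distribution for a constant fraction of the time needed to decode the chain. Write $H_0=\delta^{-2}\log L$.

1. **Exact simulation (Theorem 3.1).** Every LMDP with $n$ contexts is equivalent, for learning, to a $\delta$-separated one with $\mathrm{poly}(nH/\delta)\,e^{(2+\gamma)\delta^2H}$ contexts.
2. **The exponent of $A$ (Theorems 3.2 and 4.2).** Learning requires $\Omega(A^{H-2})$ episodes for all $H\le(\frac12-\gamma)H_0$. At every horizon, $A^{(2/3+\gamma)H_0}$ episodes suffice, up to a polynomial factor.
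3. **Small instances (Theorem 3.4).** The lower bound above uses exponentially many states. With at most $L$ states, and $L$ at least quasi-polynomial in $1/\delta$, it still holds for $H\lesssim H_0/\log(1/\delta)$. For instances of size $\mathrm{poly}(H)$, the sample complexity drops from exponential to polynomial at $\delta=H^{-1/2+o(1)}$.

We do not determine the exact constant between $1/2$ and $2/3$, or whether the factor $\log(1/\delta)$ is needed for small instances.

### 1.1 Related works

**Learning LMDPs.** Kwon et al. (2021) proved the exponential lower bound for general LMDPs and studied separation under additional assumptions. Kwon et al. (2024) gave an assumption-free algorithm whose sample complexity has exponent $O(L)$. Our lower bounds therefore need some condition of the form $L\ge\mathrm{poly}(1/\delta)$.

**Hiding the context.** The closest work is CDGR, from whom we take the idea of separating a hard instance by attaching a side signal. Their exactly uninformative signals are i.i.d. and are built by moment matching, as in lower bounds for mixtures of i.i.d. sources (Rabani et al., 2014; Vandermeulen and Scott, 2019). Our signals have memory. The proof of their Theorem D.2 also uses memory: it stores counts in the state and erases the accumulated evidence on a rare event. We need to erase the evidence about the group on every path.

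**Techniques.** Our first construction is inspired by feedback coding and liar games (Berlekamp, 1964; Spencer, 1992). The second uses coset coding (Wyner, 1975) and the Fourier argument behind lattice smoothing (Micciancio and Regev, 2007; Ling et al., 2014). Both are made exact by a Doob transform.

## 2 Preliminaries

**Latent MDPs.** An LMDP has $S$ states, $A$ actions, horizon $H$, and known rewards whose total lies in $[0,1]$. Context $i$ has weight $\rho(i)>0$, initial distribution $\nu_i$, and transition kernel $T_i$. A fresh hidden context is drawn from $\rho$ in each episode. Policies may be randomized and history-dependent. To *learn to accuracy $\varepsilon$* is to output an $\varepsilon$-optimal policy with probability at least $3/4$. Logarithms are natural.

**Definition 2.1.** An LMDP is *$\delta$-separated* ("strongly separated" in CDGR) if $D_{\rm TV}(T_i(\cdot|s,a),T_j(\cdot|s,a))\ge\delta$ for all $s,a$ and all $i\ne j$.

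### 2.1 Masks

Consider a finite layered set $\mathcal Z=\mathcal Z_0\sqcup\dots\sqcup\mathcal Z_H$ with $\mathcal Z_0=\{z_0\}$. Let $K_1,\dots,K_L$ be Markov chains that start at $z_0$ and advance one layer per step. Let $P_i$ be the law of the path $\tau=(z_0,\dots,z_H)$ under $K_i$. Partition the chains into $n$ groups and give them positive weights $\xi(i)$ that sum to one in each group. The path law of group $g$ is $Q_g=\sum_{i\in g}\xi(i)P_i$.

**Definition 2.2.** These data form an *$(n,H,\delta)$-mask with leakage $\eta$* if the following hold.

1. $D_{\rm TV}(K_i(\cdot|z),K_j(\cdot|z))\ge\delta$ for all $i\ne j$ and all $z\notin\mathcal Z_H$.
2. There are a function $Q\ge0$ on paths and functions $r_g:\mathcal Z_H\to[1,1+\eta]$ such that $Q_g(\tau)=r_g(z_H)Q(\tau)$ for all $g,\tau$.

The mask is *exact* if $\eta=0$, that is, if $Q_1=\dots=Q_n$.

**Lemma 2.3 (Simulation).** Suppose there is an exact $(n,H,\delta)$-mask with $L$ chains on $\mathcal Z$. Then every LMDP $M$ with $n$ contexts, $S$ states and horizon $H$ can be mapped to a $\delta$-separated LMDP $M'$ with $L$ contexts, $S|\mathcal Z|$ states, and the same actions, horizon and optimal value. A learner for $\{M':M\in\mathcal M\}$ yields a learner for $\mathcal M$ with the same accuracy and number of episodes.

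**Lemma 2.4 (Removing leakage).** An $(n,H,\delta+2\eta)$-mask with leakage $\eta$ can be converted into an exact $(n,H,\delta)$-mask with the same states and number of chains.

### 2.2 Two known results

**Fact 2.5** (Kwon et al., 2021; in this form, CDGR, Proposition D.12 with a constant side signal). Let $A\ge2$ and $2\le n<H$. There is a class of LMDPs with $n$ contexts, $n+1$ states and horizon $H$ on which learning to accuracy $1/(4n)$ takes at least $(A^{n-1}-2)/8$ episodes.

**Fact 2.6** (Chen, Bai and Mei, 2023; see Chen, Wang, Xiong, Mei and Bai, 2023, for this formulation). Consider POMDPs with at most $X$ hidden states, $O$ observations and horizon $H>W$. Let $\mathbb M[(\mathbf o,\mathbf a),x]$ be the probability of the $W+1$ observations $\mathbf o$ when the $W$ actions $\mathbf a$ are played from hidden state $x$. Suppose $\mathbb M$ has a left inverse satisfying
$$\|\mathbb M^+v\|_1\le2\Big(\sum_{\mathbf a}\Big(\sum_{\mathbf o}|v(\mathbf o,\mathbf a)|\Big)^2\Big)^{1/2}\quad\text{for all }v.$$
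Then $A^{W+2}\,\mathrm{poly}(X,O,H,1/\varepsilon,\log A)$ episodes suffice to learn to accuracy $\varepsilon$.

## 3 Exponential hardness up to the horizon threshold

Our main construction spends about $2\delta^2$ of $\log L$ per step of exact hiding.

**Theorem 3.1.** For every $\gamma\in(0,\frac12)$ there are $\delta_0,C>0$ such that the following holds. For all $\delta\le\delta_0$, $n\ge2$ and $H\ge1$, there is an exact $(n,H,\delta)$-mask with
$$L\le(nH/\delta)^C\,e^{2(1+\gamma)\delta^2H}\qquad\text{and}\qquad|\mathcal Z|\le(3L)^{2H}.$$

**Theorem 3.2.** For every $\gamma\in(0,\frac12)$ there are $\delta_0,C>0$ such that the following holds. Let $\delta\le\delta_0$, $L\ge\delta^{-C}$, $A\ge2$ and
$$3\le H\le\Big(\frac12-\gamma\Big)\frac{\log L}{\delta^2}.$$
Then learning $\delta$-separated LMDPs with at most $L$ contexts and $H(3L)^{2H}$ states to accuracy $1/(4H)$ takes at least $(A^{H-2}-2)/8$ episodes.

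Neither the number of states nor the accuracy depends on $A$. Hence no algorithm achieves an exponent of $A$ below $H-2$, whatever its dependence on the other parameters.

**Proof idea for Theorem 3.1.** We pair chains that are in the same group and currently have equal likelihood, and give the two partners opposite biases. This separates the chains, yet the total likelihood of each pair is unaffected by the outcome. After each step we pair again.

The difficulty is the chains left without a partner. If they were biased, some path would make them dominant. If they were unbiased, they would not be separated from one another. We make each such chain announce its own name, while the paired chains announce a name drawn from the posterior on the unpaired ones. The unpaired chains are then separated, and their total weight cannot grow except through new arrivals. This total stays small on every path, so Lemma 2.4 applies.

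**Hard instances with few states.** The construction above remembers the whole history. A second construction remembers only a vector of counts.

**Proposition 3.3.** Let $n\ge2$, $H,d\ge1$ and $\delta,y\in(0,1]$ satisfy
$$\Big(\frac{y}{75\delta}\Big)^d\ge\frac{64nH}{\delta}\,e^{2Hy^2}.\tag{2}$$
Then there is an exact $(n,H,\delta)$-mask with $L\le\delta^{-d}$ and $|\mathcal Z|=\binom{H+4d}{4d}$.

**Theorem 3.4.** In each of the following settings, for every $A\ge2$, learning $\delta$-separated LMDPs to accuracy $1/(4H)$ takes at least $(A^{H-2}-2)/8$ episodes.

(a) $\gamma\in(0,\frac12)$ is fixed, $H$ is sufficiently large, $\delta=H^{-1/2-\gamma}$, and there are $H^{O(1/\gamma)}$ contexts and states.

(b) $\delta\le1/300$, there are at most $L$ contexts and $L$ states, and, for absolute constants $c,C>0$,
$$\log L\ge C\log^2(1/\delta),\qquad 3\le H\le\frac{c\log L}{\delta^2\log(1/\delta)}.$$

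By (1), which is Corollary 4.4 of CDGR, instances of size $\mathrm{poly}(H)$ with $\delta=H^{-1/2+\gamma}$ can be learned to this accuracy from $\mathrm{poly}(H)$ episodes. Thus the power $1/2$ in (a) is optimal. Likewise, the range of horizons in (b) is optimal up to a factor $O(\log(1/\delta))$.

## 4 Learning separated LMDPs at every horizon

Comparing the contexts two at a time identifies the true one after about $2\delta^{-2}\log L$ steps (CDGR, Propositions 2.4 and 4.1). Many distributions cannot all be pairwise as hard to distinguish as the worst pair, and this saves a factor of three.

**Proposition 4.1.** Let $K_1,\dots,K_L$ be Markov kernels on a finite set that are pairwise $\delta$-separated at every state. For $\theta\in(0,\frac12]$, put
$$W=\Big\lceil\frac{2(1+6\delta)\log L}{3(1-\theta)\delta^2}\Big\rceil+\Big\lceil\frac{9}{\theta\delta^2}\Big\rceil.$$
For each starting state there is a randomized decoder that observes $W$ transitions and, for every $i$, outputs $i$ with probability at least $3/4$ under $K_i$.

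**Theorem 4.2.** For every $\gamma\in(0,\frac12)$ there are $\delta_0,L_0>0$ such that the following holds for $\delta\le\delta_0$ and $L\ge L_0$. At every horizon $H$, $\delta$-separated LMDPs with at most $L$ contexts can be learned to accuracy $\varepsilon$ from
$$A^{\min\{H,\ (2/3+\gamma)\delta^{-2}\log L\}}\cdot\mathrm{poly}(L,S,H,1/\varepsilon,\log A)$$
episodes.

Proposition 4.1 also limits masks. A decoder distinguishes $Q_1$ from $Q_2$, so an exact mask with $n\ge2$ must have $H<W$. In the regime of Theorem 3.2, the longest exact two-group mask with at most $L$ chains therefore has length between $(\frac12-\gamma)H_0$ and $(\frac23+\gamma)H_0$.

## References

- E. Berlekamp. *Block coding with noiseless feedback.* PhD thesis, MIT, 1964.
- F. Chen, Y. Bai, S. Mei. Partially observable RL with B-stability: unified structural condition and sharp sample-efficient algorithms. *ICLR*, 2023.
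- F. Chen, C. Daskalakis, N. Golowich, A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. *COLT*, 2024. arXiv:2406.07920.
- F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. *ICML*, 2023.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. *NeurIPS*, 2021.
- J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.
- C. Ling, L. Luzzi, J.-C. Belfiore, D. Stehlé. Semantically secure lattice codes for the Gaussian wiretap channel. *IEEE Trans. Inf. Theory*, 2014.
- D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.
- Y. Rabani, L. Schulman, C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.
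- J. Spencer. Ulam's searching game with a fixed number of lies. *Theoret. Comput. Sci.*, 1992.
- R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.
- A. Wyner. The wire-tap channel. *Bell Syst. Tech. J.*, 1975.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.3

Identify the contexts of $M$ with the groups, and let $g(i)$ be the group of chain $i$. Set $K_i(\cdot|z)=K_i(\cdot|z_0)$ for $z\in\mathcal Z_H$, so that the chains are separated at every state. Context $i$ of $M'$ has weight $\rho(g(i))\xi(i)$, starts at $(s,z_0)$ with $s\sim\nu_{g(i)}$, and has kernel
$$T_i'\big((s',z')\,|\,(s,z),a\big)=T_{g(i)}(s'|s,a)\,K_i(z'|z).$$
Rewards ignore $z$. Projecting onto $z'$ shows that $M'$ is $\delta$-separated.

Let $Q$ be the common path law of the groups. For any action sequence $\mathbf a$, the probability in $M'$ of the state sequences $\mathbf s,\mathbf z$ is
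$$\sum_g\rho(g)\,\mathbb P_g(\mathbf s\,|\,\mathrm{do}(\mathbf a))\,Q_g(\mathbf z)=\mathbb P_M(\mathbf s\,|\,\mathrm{do}(\mathbf a))\,Q(\mathbf z).$$
So any policy for $M'$ can be run in $M$ by drawing $\mathbf z\sim Q$ privately, with the same law of $(\mathbf s,\mathbf z,\mathbf a)$ and the same value. Conversely, a policy for $M$ can be run in $M'$ by ignoring $\mathbf z$. Hence the optimal values agree. Since $Q$ does not depend on $M$, we can apply the first conversion to every episode of a learner and to its output. ∎

### A.2 Proof of Lemma 2.4

Define $\phi_i=1/r_{g(i)}$ on $\mathcal Z_H$, and $\phi_i(z)=\sum_{z'}K_i(z'|z)\phi_i(z')$ on earlier layers. Then $1/(1+\eta)\le\phi_i\le1$. Set
$$K_i'(z'|z)=K_i(z'|z)\frac{\phi_i(z')}{\phi_i(z)},\qquad \xi'(i)=\frac{\xi(i)\phi_i(z_0)}{c_{g(i)}},$$
where $c_g$ normalizes the weights of group $g$.

Each $K_i'$ is a Markov kernel with $K_i'\ge K_i/(1+\eta)$. Every row therefore moves by at most $\eta$ in total variation, and the new chains are $\delta$-separated. The factors $\phi_i$ telescope along a path, so
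$$Q_g'(\tau)=\sum_{i\in g}\frac{\xi(i)P_i(\tau)\phi_i(z_H)}{c_g}=\frac{Q_g(\tau)}{c_g\,r_g(z_H)}=\frac{Q(\tau)}{c_g}.$$
The $Q'_g$ are proportional probability distributions, hence equal. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Put
$$\alpha=\frac{\gamma}{10},\qquad\eta=\alpha\delta,\qquad a=2(\delta+2\eta),\qquad D=\frac{(1+\alpha)a^2}{2(1-a^2)}.$$
Since $(1+\alpha)(1+2\alpha)^2\le e^{\gamma/2}<1+\gamma$, we can choose $\delta_0$ so that $a<1$ and $D\le2(1+\gamma)\delta^2$. Each group consists of
$$N=\big\lceil(4nH^2/\eta)^{2/\alpha}e^{DH}\big\rceil$$
chains, with $\xi(i)=1/N$. Then $L=nN$ satisfies the claimed bound. By Lemma 2.4, it suffices to construct an $(n,H,a/2)$-mask with leakage $\eta$.

**Construction.** Choose $k$ with $L<2^k\le2L$. A *symbol* is a pair $(o,y)\in\mathbb F_2^k\times\{0,1,\dots,L\}$. Layer $\mathcal Z_t$ consists of all sequences of $t$ symbols, and a transition appends a symbol. Thus $|\mathcal Z|\le2(4L^2)^H\le(3L)^{2H}$.

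At each state, every chain has a weight $w_i\ge0$ and is either *active* or *retired*. At $z_0$ all chains are active with weight $1/N$. At a state in layer $t<H$ we proceed as follows, making all choices by a fixed rule.

1. **Retire.** In each group, sort the active chains into classes of equal weight. Retire one chain from each class of odd size. Retirement is permanent.
2. **Pair.** Pair the remaining active chains within each class. Give the pairs, across all groups, distinct nonzero labels $v\in\mathbb F_2^k$. The two members of the pair labelled $v$ receive the sign functions $\sigma_i(o)=(-1)^{\langle v,o\rangle}$ and $\sigma_j=-\sigma_i$.
3. **Emit.** Let $B$ be the total weight of the retired chains of all groups. Let $\lambda(y)=w_y/B$ for retired $y$, and $\lambda(y)=0$ otherwise. If no chain is retired, let $\lambda$ be the point mass at $0$. Define
$$K_i(o,y)=\begin{cases}2^{-k}(1+a\sigma_i(o))\,\lambda(y),& i\text{ active},\\ 2^{-k}\,\mathbf 1\{y=i\},& i\text{ retired}.\end{cases}$$
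4. **Update.** After symbol $(o,y)$, an active chain has weight $w_i'=w_i(1+a\sigma_i(o))$. If $y$ is a retired chain, it gets weight $B$ and all other retired chains get weight $0$. Otherwise the retired weights are unchanged.

Active weights are positive and step 4 preserves $B$. Hence $B>0$ as soon as some chain is retired, and $\lambda$ is well defined.

**Separation.** Two retired chains emit different values of $y$, so they are at distance $1$. In the other cases we compare the laws of $o$.

- An active chain and a retired chain are at distance $a/2$.
- Two partners are at distance $a$.
- Active chains from different pairs have signs that disagree on exactly half of $\mathbb F_2^k$, so they are at distance $a/2$.

These bounds hold at every state, whether or not it is reachable.

**Weights are likelihoods.** Let $Q$ be the path law of the reference kernel $K_0(o,y)=2^{-k}\lambda(y)$. For every chain and every symbol,
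$$w_i\,K_i(o,y)=w_i'\,K_0(o,y).$$
This is immediate for active $i$. For retired $i$, both sides equal $2^{-k}w_i$ if $y=i$ and vanish otherwise. By induction, $P_i(\tau)/N=w_i(z_H)Q(\tau)$, and so
$$Q_g(\tau)=Q(\tau)\sum_{i\in g}w_i(z_H).\tag{3}$$

**Little weight retires.** Since $\big|\binom{1+\alpha}{2j}\big|\le\alpha(1+\alpha)/2$ for $j\ge1$, the binomial series gives
$$\frac{(1+a)^{1+\alpha}+(1-a)^{1+\alpha}}2\le1+\frac{\alpha(1+\alpha)}2\cdot\frac{a^2}{1-a^2}\le e^{\alpha D}.$$
Whatever the symbol, step 4 turns the weights $(w,w)$ of a pair into $w(1+a)$ and $w(1-a)$. So in each group it preserves the total active weight, and it multiplies $\sum_{i\text{ active}}w_i^{1+\alpha}$ by at most $e^{\alpha D}$. This sum starts at $N^{-\alpha}$, and retirement only decreases it. Therefore every active chain, at every state, has
$$w_i\le(e^{DH}/N)^{\alpha/(1+\alpha)}\le\frac{\eta}{4nH^2}.$$

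In layer $t$, active weights have the form $N^{-1}(1+a)^j(1-a)^{t-j}$. Each group thus has at most $t+1\le H$ classes, and it retires at most $H^2$ chains along any path. Their weights at retirement sum to at most $\eta/(4n)$.

It follows that the active weight of each group stays in $[1-\eta/4,1]$ and that $B\le\eta/4$. The sum in (3) therefore lies in $[1-\eta/4,1+\eta/4]$. Let $r_g(z_H)$ be this sum divided by $1-\eta/4$, and rescale $Q$ accordingly. Then $1\le r_g\le1+\eta$, as required. ∎

### B.2 Proof of Theorem 3.2

Apply Theorem 3.1 with $n=H-1$, and call its constant $C_1$. Since $H\le\delta^{-2}\log L$ and $(1+\gamma)(1-2\gamma)\le1-\gamma$, the mask has at most
$$(\delta^{-5}\log^2L)^{C_1}L^{1-\gamma}$$
chains. This is at most $L$ when $L\ge\delta^{-C}$ and $C$ is large enough. Now apply Lemma 2.3 to the class of Fact 2.5. ∎

### B.3 Proof of Proposition 3.3

By Lemma 2.4, it suffices to construct an $(n,H,2\delta)$-mask with leakage $\delta/2$.

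**Chains indexed by a torus.** For $x\in(\mathbb R/2\pi\mathbb Z)^d$, let $\|x\|=\sum_j|x_j|$, using representatives in $[-\pi,\pi]$. Chain $x$ draws independent symbols $(j,c)\in[d]\times\{0,1,2,3\}$ from
$$\mu_x(j,c)=\frac{1+\frac12\cos(x_j-c\pi/2)}{4d}.$$
Its state is the vector of symbol counts, so there are $\binom{H+4d}{4d}$ states. Two consecutive states determine the symbol between them. At every state, chains $x$ and $x'$ are therefore at distance
$$D_{\rm TV}(\mu_x,\mu_{x'})=\frac1{8d}\sum_j\big(|\cos x_j-\cos x_j'|+|\sin x_j-\sin x_j'|\big)\ge\frac{\|x-x'\|}{4\pi d}.\tag{4}$$
Here we used that a chord is at least $2/\pi$ times its shorter arc.

A path ending at $z\in\mathcal Z_H$ has probability $(4d)^{-H}h_z(x)$, where
$$h_z(x)=\prod_{j,c}\Big(1+\tfrac12\cos(x_j-c\pi/2)\Big)^{z(j,c)}=\sum_{k\in\mathbb Z^d,\ \|k\|_1\le H}\hat h_z(k)e^{\mathrm ik\cdot x}.$$

**Fourier decay on every path.** Let $u$ be real, $|t|\le1$ and $b=1+\frac12\cos u\ge\frac12$. Using $\cosh t-1\le t^2$ and $\sinh^2t\le2t^2$, we get
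$$\big|1+\tfrac12\cos(u+\mathrm it)\big|^2\le(b+t^2/2)^2+t^2/2\le b^2(1+4t^2+t^4)\le b^2e^{4t^2}.$$
In the integral defining $\hat h_z(k)$, shift each $x_j$ to $x_j-\mathrm iy\,\mathrm{sign}(k_j)$. Since $h_z$ has $H$ factors and is positive on the real torus,
$$|\hat h_z(k)|\le e^{2Hy^2-y\|k\|_1}\,\hat h_z(0).\tag{5}$$

**Choosing the groups.** Let $P=(25\delta)^{-d}/(2n)$. Condition (2) gives $P\ge32H/\delta$. Choose a prime $p\in[P/2,P]$. Then $p>H$ and $p\ge1/\delta$.

Let $G=(2\pi/p)\mathbb Z_p^d$, and call $x\in G$ *short* if $\|x\|<8\pi d\delta$. For uniform $x\in G$ and $\kappa=1/(8\pi\delta)$, summing a geometric series gives
$$\mathbb Ee^{-\kappa|x_1|}\le\frac1p+\frac1{\pi\kappa}\le9\delta.$$
By Markov's inequality, the fraction of short points is at most $(9e\delta)^d\le(25\delta)^d$.

Draw $u$ uniformly from $\mathbb Z_p^d$ and define
$$\Lambda=\{2\pi tu/p:t\in\mathbb Z_p\},\qquad E(u)=\sum_{\substack{0<\|k\|_1\le H\\ k\cdot u\equiv0\ (\mathrm{mod}\ p)}}e^{2Hy^2-y\|k\|_1}.$$
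For $t\ne0$, the point $2\pi tu/p$ is uniform in $G$. So the probability that any of these points is short is at most $p(25\delta)^d\le1/4$.

Since $p>H$, each $k$ with $0<\|k\|_1\le H$ satisfies $k\cdot u\equiv0$ with probability $1/p$. Also $\sum_{m\in\mathbb Z}e^{-y|m|}\le3/y$. Hence, with probability at least $1/2$,
$$E(u)\le\frac{2e^{2Hy^2}(3/y)^d}{p}\le8n\,e^{2Hy^2}\Big(\frac{75\delta}{y}\Big)^d\le\frac\delta8.$$
Fix $u$ satisfying this bound and such that $2\pi tu/p$ is not short for any $t\ne0$.

Choose $x^1,\dots,x^n\in G$ successively, so that $x^g$ has no short difference with any point of an earlier coset $x^{g'}+\Lambda$. This is possible because the excluded points form a fraction at most $np(25\delta)^d\le1/2$ of $G$. Let group $g$ be $x^g+\Lambda$, with uniform weights. There are $np\le\delta^{-d}$ chains, and (4) shows that they are pairwise $2\delta$-separated.

**Leakage.** Averaging over a coset retains exactly the frequencies with $k\cdot u\equiv0$:
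$$Q_g(\tau)=(4d)^{-H}\sum_{k\cdot u\equiv0}\hat h_{z_H}(k)e^{\mathrm ik\cdot x^g}.$$
By (5), this is $(4d)^{-H}\hat h_{z_H}(0)$ times a number in $[1-\delta/8,1+\delta/8]$ that depends only on $g$ and $z_H$. Since $(1+\delta/8)/(1-\delta/8)\le1+\delta/2$, the leakage is at most $\delta/2$. ∎

### B.4 Proof of Theorem 3.4

We apply Proposition 3.3 with $n=H-1$, followed by Lemma 2.3 and Fact 2.5. The resulting LMDPs have at most $\delta^{-d}$ contexts and $H\binom{H+4d}{4d}$ states.

(a) Take $y=H^{-1/2}$ and $d=\lceil4/\gamma\rceil$. The left side of (2) is at least $75^{-d}H^4$ and the right side is at most $64e^2H^3$. So (2) holds for large $H$. There are at most $H^d$ contexts and $H(H+1)^{4d}$ states.

(b) Take $y=75e\delta\le1$ and $d=\lceil2Hy^2+\log(64H^2/\delta)\rceil$, so that (2) holds. We have $H\le e^d$ and $H/(4d)\le1/(8y^2)$. Therefore
$$H\binom{H+4d}{4d}\le e^d\Big(e+\frac{eH}{4d}\Big)^{4d}\le\delta^{-9d}.$$
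Since $\log H\le\delta^2H+2\log(1/\delta)$, we have $d=O(\delta^2H+\log(1/\delta))$. The hypotheses then give $\delta^{-9d}\le L$ when $c$ is small and $C$ is large. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

By the minimax theorem, it suffices to achieve error at most $1/4$ for each prior on $[L]$. Fix a prior, let $b$ be the posterior after some history, and put
$$\Phi=\sum_ib_i^{1-\theta}\in[1,L^\theta].$$

**One step.** Let $p_i$ be the next-state distribution of chain $i$, and let $\bar p=\sum_ib_ip_i$. On the supports of $b$ and $\bar p$, define $f_i(o)=p_i(o)/\bar p(o)$ and $\mu_i=b_i^{1-\theta}/\Phi$. Write $\mathsf E$ for expectation over independent $i\sim\mu$ and $o\sim\bar p$. Then $\mathsf Ef=1$. The next posterior is $b_if_i(o)$, so the conditional mean of the next potential $\Phi'$ is $\Phi\,\mathsf Ef^{1-\theta}$.

For all $f\ge0$,
$$f^{1-\theta}\le1+(1-\theta)(f-1)-\frac{\theta(1-\theta)}2\cdot\frac{(f-1)^2}{\max(1,f)}.$$
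Indeed, the Taylor remainder is $-\theta(1-\theta)\int_1^f(f-t)t^{-1-\theta}dt$. We bound $t^{-1-\theta}$ below by $1$ for $t\le1$ and by $t^{-3}$ for $t\ge1$. Setting $X=\mathsf E[(f-1)^2/\max(1,f)]$, we obtain
$$\mathbb E[\Phi'\mid\text{history}]\le\Phi\Big(1-\frac{\theta(1-\theta)}2X\Big).\tag{6}$$

**A lower bound on $X$.** We adapt the classical bound on Gini's mean difference in terms of the standard deviation. Let
$$u_i(o)=\sum_j\mu_j\,\mathrm{sign}\big(f_i(o)-f_j(o)\big).$$
By antisymmetry, and since $\max_i\mu_i\le1/\Phi$,
$$\mathsf E[(f-1)u]=\sum_{i,j}\mu_i\mu_jD_{\rm TV}(p_i,p_j)\ge\delta\Big(1-\sum_i\mu_i^2\Big)\ge\delta(1-1/\Phi).$$

For fixed $o$, partition $[-1,1]$ into intervals, one for each distinct value of $f_i(o)$ in increasing order, with length twice the $\mu$-mass of that value. Then $u_i(o)$ is the midpoint of the interval for $f_i(o)$. Hence $|u|\le1$, and Jensen's inequality gives $\mathsf Eu^2\le1/3$. Moreover $\mathsf E(f-1)_+=\mathsf E(1-f)_+\le\sqrt X$. By Cauchy–Schwarz,
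$$\delta^2(1-1/\Phi)^2\le X\cdot\mathsf E[u^2\max(1,f)]\le X\big(\tfrac13+\sqrt X\big).$$
If $X\le4\delta^2$, this yields
$$X\ge\frac{3\delta^2(1-1/\Phi)^2}{1+6\delta}.$$
If $X>4\delta^2$, the same bound holds trivially.

**Reduction to a short list.** Let $\lambda=\frac{3\theta(1-\theta)\delta^2}{2(1+6\delta)}$. Since $\Phi(1-1/\Phi)^2\ge\Phi-2$, inequality (6) gives
$$\mathbb E[\Phi'-2\mid\text{history}]\le(1-\lambda)(\Phi-2).$$
After $\lceil\theta\lambda^{-1}\log L\rceil$ steps, which is the first term of $W$, we therefore have $\mathbb E\Phi\le3$.

Put $k=24^{1/\theta}$ and list the indices with $b_i\ge1/k$. There are at most $k$ of them. The true index is missing with probability
$$\mathbb E\sum_{i:\,b_i<1/k}b_i\le k^{-\theta}\,\mathbb E\Phi\le\frac18.$$

**Decoding the list.** Choose from the list by maximum likelihood on the remaining $t=\lceil9/(\theta\delta^2)\rceil$ transitions. Two rows at distance at least $\delta$ have Bhattacharyya coefficient at most $\sqrt{1-\delta^2}$. By induction, two $t$-step path laws have coefficient at most $e^{-\delta^2t/2}$ (CDGR, Proposition 2.4). This coefficient bounds the probability that a given wrong chain has at least the likelihood of the true one. The additional error is thus at most $ke^{-\delta^2t/2}\le1/8$. ∎

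### C.2 Proof of Theorem 4.2

**The exponent $H$.** Play uniformly random actions for $K$ episodes and fit an LMDP by maximum likelihood. With probability at least $3/4$, its trajectory law under this policy has squared Hellinger error $\widetilde O(LS^2A/K)$. This is the standard maximum likelihood guarantee (see CDGR, Proposition E.2 and Appendix A.1).

Under a policy $\pi$, the squared Hellinger error is a sum of nonnegative terms indexed by $(s_1,a_1,\dots,s_H)$, each weighted by the product of the $H-1$ action probabilities. These weights are at most $1$, and they equal $A^{1-H}$ for the uniform policy. The error under every policy is therefore $\widetilde O(LS^2A^H/K)$. Planning in the fitted model gives accuracy $\varepsilon$ with $K=A^H\mathrm{poly}(L,S,H,1/\varepsilon,\log A)$.

**The other exponent.** Take $W$ from Proposition 4.1 with $\theta=\gamma/4$. For small $\delta_0$ and large $L_0$,
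$$W+2\le\Big(\frac23+\gamma\Big)\frac{\log L}{\delta^2}.$$
If $H\le W$, the first bound already suffices. Otherwise, view the LMDP as a POMDP with hidden state $(s,i)$ and observation $s$. Fix an action $a_0$ and apply Proposition 4.1 to the kernels $T_i(\cdot|\cdot,a_0)$.

As in Lemma A.7 of CDGR, we turn the decoder into a left inverse. Define a matrix $Z$ with rows $(s,i)$ and columns $(\mathbf o,\mathbf a)$. Columns with $\mathbf a\ne(a_0,\dots,a_0)$ are zero. Each remaining column is the distribution of the pair consisting of the first state of $\mathbf o$ and the decoder's output on $\mathbf o$.

Then $Y=Z\mathbb M$ is column-stochastic with diagonal entries at least $3/4$. So $\|I-Y\|_{1\to1}\le1/2$ and $\|Y^{-1}\|_{1\to1}\le2$. The matrix $\mathbb M^+=Y^{-1}Z$ is a left inverse of $\mathbb M$, and
$$\|\mathbb M^+v\|_1\le2\sum_{\mathbf o}|v(\mathbf o,(a_0,\dots,a_0))|.$$
Fact 2.6 now gives a learner that uses $A^{W+2}\mathrm{poly}(L,S,H,1/\varepsilon,\log A)$ episodes. ∎
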